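# Minimax rates of a greedy block maxima forest for extreme quantile regression in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forests are used in extreme quantile regression to meet two difficulties at once: many covariates, and quantile levels beyond the range of the data. We construct a greedy forest that provably handles both. Blocks are formed inside each node, and splits are chosen from the covariates concomitant to the block maxima. We assume that the conditional tail has a nonnegative extreme value index, a remainder of order $\rho$, and Lipschitz parameters depending on $d$ of the $p$ covariates. The covariates may be dependent, provided the $d$ active ones have a conditional density bounded above and below given the others. The results are uniform over the points satisfying a marginal visibility condition, which for a generic index function holds everywhere. For $N$ independent observations and $\log p\le N^\alpha$, $\alpha<1$, the minimax rate for the index and for the quantiles beyond the sample range is
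$$N^{-1/(2+d+1/\rho)}+(\log p/N)^{1/(1+d+1/\rho)}$$
up to logarithmic factors. Two passes of the forest, tuned with $d$ and $\rho$, attain it in nearly linear time. When $p$ is polynomial in $N$, one pass attains it with a data-driven block size and no knowledge of $d$ or $\rho$.

## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$, with $X\in\mathcal X=[0,1]^p$ and $Y\in\mathbb R$. Write $F_x$ for the distribution function of $Y$ given $X=x$, $\bar F_x=1-F_x$, and $\mathcal Q_x(\tau)=\inf\{y:F_x(y)\ge\tau\}$. Two difficulties arise in estimating $\mathcal Q_x(\tau)$. When $p$ is large, no observation is close to $x$. When $\tau\ge1-1/N$, hardly any observation exceeds its conditional quantile. Forests have been combined with extreme value theory in the hope that the splits will find the few covariates that drive the tail, after which a fitted tail model extrapolates. We ask whether a greedy forest can do this at the optimal rate.

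Earlier work falls into three groups. The first localizes an extreme value fit, with kernels (Daouia et al., 2013), trees (Farkas et al., 2024) or the generalized random forests of Athey et al. (2019). Gnecco et al. (2024) use these forests with threshold exceedances. Vidagbandji et al. (2026), our starting point, use them with block maxima and their concomitant covariates, and leave the data-driven choice of the block size as an open problem. Both forest papers study consistency for fixed $p$, with leaves that shrink in all $p$ directions.

The second group lets $p$ grow, but imposes a linear or generalized linear structure (Tang et al., 2024; Chen and Zhou, 2026) or is concerned with marginal screening (Yoshida and Umezu, 2024).

The third group studies greedy trees for the conditional mean. Under a sufficient impurity decrease condition, Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates whose exponent deteriorates with the constant in the condition. Xu et al. (2026) obtain optimal pointwise rates under further assumptions, one of which ensures that only relevant coordinates are split. With dependent covariates, however, the best split can lie on an irrelevant coordinate.

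Our main contribution is the minimax rate, up to logarithms, in a sparse nonparametric tail model, together with a greedy forest that attains it (Theorems 1 and 2). The model has a nonnegative index, Lipschitz tail parameters and a bounded conditional density for the active covariates. The body of $F_x$ may depend on all $p$ covariates. The rate holds at the points that we call visible, and its exponent depends neither on the visibility constant nor on the density bounds. We do not assume that the best split is relevant, or that each active covariate has a minimal effect.

The construction rests on two observations. First, the covariate effect can be read from where the concomitants fall. Second, a greedy path that always moves towards the heavier tail can use only boundedly many irrelevant splits before it meets a relevant one. Stopping this path at a random time therefore finds a relevant coordinate with probability bounded away from zero, which is enough for a forest.

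Section 2 describes the method and Section 3 states the results. Section 4 proves the theorems, and Section 5 concludes. Auxiliary proofs are in the Appendix.

## 2 Proposed method

Throughout, each $F_x$ is continuous. We write $x^{(j)}$ for a coordinate of $x$, $x^U$ for the subvector indexed by a set $U$, and $\|\cdot\|$ for the maximum norm.

### 2.1 Block maxima and their concomitants

A *box* is a product of intervals. For a box $A$ with $P(A):=\mathbb P(X\in A)>0$, the symbols $P_A$, $\mathbb E_A$ and $\operatorname{Cov}_A$ refer to conditioning on $X\in A$. For a block size $m$, put
$$F_A(z)=P_A(Y\le z),\qquad G_A=F_A^m,\qquad s_A=m(1-F_A).$$
Let $Z$ be the largest response among $m$ independent draws from $P_A$. Let $X^*$ be its *concomitant*, the covariate vector observed with it. Then
$$\mathbb P(X^*\in dx,\ Z\in dz)=m\,F_A(z)^{m-1}\,F_x(dz)\,P_A(dx).\tag{1}$$

**Remark 1.** Vidagbandji et al. (2026, Remark 1) take $A=\mathcal X$ and identify the law of $Z$ given $X^*=x$ with $F_x^m$. By (1), this fails in general. Suppose that $\bar F_x(z)=c(x)/z$ for $z\ge c(x)$, with $1\le c\le2$. Then (1) factorizes on $\{z>2\}$. Given $X^*=x$, the variable $Z/m$ has the limit law $\exp\{-\mathbb E[c(X)]/z\}$ for every $x$, whereas $F_x^m(mz)\to\exp\{-c(x)/z\}$. The covariate effect has moved into the limit law of $X^*$, which is the law of $X$ tilted by $c$. The same tilt for exceedances underlies the work of Einmahl et al. (2016). We therefore form new blocks in every node, and split on the positions of the concomitants.

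Let $\mathcal H$ consist of the half-spaces $\{x^{(j)}\le i/N\}$ and $\{x^{(j)}>i/N\}$, for $1\le j\le p$ and $0\le i\le N$. The population splitting criterion at level $z$ is
$$\Delta_A(H,z)=\operatorname{Cov}_A\big(m\bar F_X(z),\mathbb 1_{\{X\in H\}}\big)=P_A(H)\,\{s_{A\cap H}(z)-s_A(z)\}.\tag{2}$$

Given a number of blocks $n$, call $A$ *full* if it contains at least $nm$ observations. In a full box, divide the first $nm$ observations into $n$ consecutive blocks, with maxima $Z_k$ and concomitants $X_k^*$. Let $\hat G_A$ be the empirical distribution function of the $Z_k$. Let $\hat P_A(H)$ be the proportion of blocks whose first covariate vector lies in $H$. In view of (1), we estimate (2) by
$$\hat\Delta_A(H,z)=\frac1n\sum_{k=1}^n\frac{\mathbb 1_{\{Z_k>z\}}}{\hat G_A(Z_k)^{1-1/m}}\Big(\mathbb 1_{\{X_k^*\in H\}}-\hat P_A(H)\Big).$$
The *levels* of $A$ are the quantiles $z_l(A)$ of $\hat G_A$ of orders $\pi_l=(1-2^{-l}/m)^m$, for $l=0,1,2$.

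### 2.2 Construction of the forest

A forest is indexed by a block size $m\in\{2,4,8,\dots\}$ and a tolerance $\varepsilon\in\{2^{-i}/\log N:i\ge0\}$. Set
$$\eta=\frac{\varepsilon}{\log N},\qquad n=\big\lceil\eta^{-2}\log^2N\,\log(Np)\big\rceil,\qquad \frac1h=\big\lceil\eta^{-1}\log^2N\big\rceil .$$
We use only the pairs $(m,\varepsilon)$ with $nm\le N$. Partition each coordinate axis into $1/h$ *slices* of width $h$. A tree starts from the root $\mathcal X$ and treats each node $A$ as follows.

1. If $A$ is not full, or has depth at least $\log N$, it is a *rejected* leaf.
2. If $\max_l\max_{H\in\mathcal H}\hat\Delta_A(H,z_l(A))\le\varepsilon$, it is an *accepted* leaf. Otherwise let $z$ be a level that attains this maximum.
3. Draw $I$ independently, with $\mathbb P(I=i)=1/\{i(i+1)\}$ for $i\ge1$. Starting from $A_0=A$, follow the greedy path
$$H_i\in\arg\max_{H\in\mathcal H}\hat\Delta_{A_{i-1}}(H,z),\qquad A_i=A_{i-1}\cap H_i,\qquad i=1,\dots,I.$$
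If $I>\log N$, or if one of $A_1,\dots,A_{I-1}$ is not full, $A$ is a rejected leaf.
4. Otherwise discard the path, and split $A$ itself along all the slices of the coordinate of $H_I$.

Ties are broken by a fixed rule. The forest consists of $B=\lceil\log^2N\rceil$ trees, grown on the same data with independent draws.

Nodes of equal depth are disjoint, and each maximization over $\mathcal H$ needs one sort per coordinate. Growing the forests for all pairs $(m,\varepsilon)$ thus takes $O(Np\log^7N)$ operations.

### 2.3 GEV fit and choice of the block size

Put $\psi_\xi(t)=\int_1^tv^{\xi-1}dv$. Suppose that $x$ lies in at least one accepted leaf of the forest $(m,\varepsilon)$. Average $\hat G_A$ over the accepted leaves $A$ that contain $x$. This is a forest-weighted distribution function of block maxima. Let $\hat z_l$ be its quantile of order $\pi_l$. We fit a generalized extreme value (GEV) law through these three points, in the manner of Pickands (1975):
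$$\hat\xi=\max\Big\{0,\log_2\frac{\hat z_2-\hat z_1}{\hat z_1-\hat z_0}\Big\},\qquad\hat\sigma=\frac{\hat z_1-\hat z_0}{\psi_{\hat\xi}(2)},\qquad\hat\mu=\hat z_0 .$$
The fit is left undefined if two of the $\hat z_l$ coincide. To compare fits from different block sizes, we carry them to block size $N$:
$$\hat a=\hat\sigma\Big(\frac Nm\Big)^{\hat\xi},\qquad\hat b=\max\Big\{1,\hat\mu+\hat\sigma\psi_{\hat\xi}\Big(\frac Nm\Big)\Big\},\qquad\hat\vartheta_{m,\varepsilon}(x)=\Big(\frac{\log\hat b}{\log N},\frac{\log\hat a}{\log N},\hat\xi\Big).$$

For each $\varepsilon$, let $\hat\vartheta_\varepsilon(x)$ be the fit for the largest $m$ at which $x$ lies in an accepted leaf. Following Lepski (1990), let $\hat\varepsilon(x)$ be the smallest $\varepsilon$ such that, for all $\varepsilon'\ge\varepsilon$ in the grid, $\hat\vartheta_{\varepsilon'}(x)$ exists and
$$\|\hat\vartheta_\varepsilon(x)-\hat\vartheta_{\varepsilon'}(x)\|\le\varepsilon'\log N.\tag{3}$$
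The final fit is $\hat\vartheta(x)=\hat\vartheta_{\hat\varepsilon(x)}(x)$, or $(0,0,0)$ if there is no such $\varepsilon$. With its components, the quantile estimator is
$$\widehat{\mathcal Q}_x(\tau)=\hat b+\hat a\,\psi_{\hat\xi}\Big(\frac1{N(1-\tau)}\Big),\qquad 1-\frac1N\le\tau<1.$$

## 3 Main results

Fix an integer $d\ge1$ and constants $\rho>0$, $\kappa\ge L\ge2$ and $\alpha\in(0,1)$. For $\theta=(\mu,\sigma,\xi)$ in $\Theta=[-L,L]\times[1/L,L]\times[0,L]$ and $z\ge L$, let
$$\Lambda_\theta(z)=\Big(1+\xi\frac{z-\mu}\sigma\Big)^{-1/\xi},$$
read as $e^{-(z-\mu)/\sigma}$ when $\xi=0$.

**Assumption 1 (Sparse tail).** There is a set $S$ of *active* coordinates, with $1\le|S|\le d$, and an $L$-Lipschitz map $\theta:\mathcal X\to\Theta$ depending only on $x^S$, such that $\Lambda_x:=\Lambda_{\theta(x)}$ satisfies
$$|\bar F_x(z)-\Lambda_x(z)|\le L\,\Lambda_x(z)^{1+\rho},\qquad x\in\mathcal X,\ z\ge L.$$

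This is a conditional version of the tail class of Hall and Welsh (1984). It places $F_x$ in the max-domain of attraction with index $\xi(x)$, with normalizing functions
$$a_t(x)=\sigma(x)t^{\xi(x)},\qquad b_t(x)=\mu(x)+\sigma(x)\psi_{\xi(x)}(t).$$

**Assumption 2 (Covariates).** Given the inactive coordinates, $X^S$ has a density on $[0,1]^S$ with values in $[1/L,L]$.

The joint law of the inactive coordinates is arbitrary. Let $\mathcal P$ be the class of models satisfying both assumptions, each taken with its $S$ and $\theta$.

A greedy rule looks at one coordinate at a time, so it needs some marginal signal. For $U\subset S$ and $u\in[0,1]^U$, let $x[u]$ be the point $x$ with $x^U$ replaced by $u$.

**Definition.** A point $x$ is *$\kappa$-visible* if the following holds for every nonempty $U\subset S$, every $z\ge\kappa$, and every box $A$ with $P(A)>0$ that does not constrain the coordinates in $U$. With $g(u)=\Lambda_{x[u]}(z)$,
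$$\min_{g_0\in\{0,\,g(x^U)\}}\mathbb E_A|g(X^U)-g_0|\ \le\ \kappa\max_{j\in U}\max_{0\le t\le1}\big|\operatorname{Cov}_A\big(g(X^U),\mathbb 1_{\{X^{(j)}\le t\}}\big)\big|.\tag{4}$$
The set of these points is denoted by $\mathcal V_\kappa$.

Condition (4) is related to sufficient impurity decrease (Chi et al., 2022) and to the merged staircase property (Abbe et al., 2022). It involves only the sections through $x$ on which each active coordinate is either fixed or entirely free. It allows an inactive coordinate to offer a better split than every active one.

**Proposition 1 (Visible points).** *Under Assumptions 1 and 2, a point $x$ is $\kappa$-visible in each of the following cases, for a $\kappa$ that does not depend on $p$.*

*(i) For every nonempty $U\subset S$ there is $j\in U$ such that the profile $t\mapsto\max\{\xi(x[u]):u^{(j)}=t\}$ has oscillation at least $\gamma>0$. Here $\kappa$ depends only on $d,L,\gamma$.*

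*(ii) The active coordinates are independent of each other and of the inactive ones, $\Lambda_{x'}(z)$ is nondecreasing or nonincreasing in each coordinate of $x'$ for each $z$, and $x^S\in[q,1-q]^S$ with $q>0$. Here $\kappa$ depends only on $d,L,q$.*

*(iii) $\Lambda_{x'}(z)=\Phi_z\big(\sum_{j\in S}\lambda_jf_j(x'^{(j)})\big)$, with each $\Phi_z$ monotone and each $f_j$ Lipschitz and nonconstant. Moreover, the sets $\{f_j\ge f_j(x^{(j)})\}$ and $\{f_j\le f_j(x^{(j)})\}$ have Lebesgue measure at least $q>0$. Here $\kappa$ depends only on $d,L,q$ and the $f_j$.*

*Case (i) is generic. For every Lipschitz function $\xi$ of $x^S$ and Lebesgue almost every array $(\lambda_{jl})$, the function $\xi(x)+\sum_{j\in S}\sum_{l=1}^d\lambda_{jl}(x^{(j)})^l$ satisfies the profile condition at all $x\in\mathcal X$, with a common $\gamma>0$.*

Case (i) is specific to extremes. It uses the fact that the covariates of very large responses concentrate where $\xi$ is largest (see also arXiv:2510.01535). For example, it covers the pure interaction $\xi(x)=1+(x^{(1)}-\frac12)(x^{(2)}-\frac12)$, which has no main effects, at all points with $x^{(1)},x^{(2)}\ne\frac12$. In cases (ii) and (iii), the covariate effects may be arbitrarily weak.

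We measure the error at $x$ for the index and for all levels beyond the sample range simultaneously:
$$\mathcal E(x)=|\hat\xi(x)-\xi(x)|+\sup_{1-1/N\le\tau<1}\frac{\big|\log\{\widehat{\mathcal Q}_x(\tau)/\mathcal Q_x(\tau)\}\big|}{|\log(1-\tau)|}.$$
Put
$$r=\frac1{2+d+1/\rho},\qquad r'=\frac1{1+d+1/\rho},\qquad R_{N,p}=N^{-r}+\Big(\frac{\log p}N\Big)^{r'}.$$
In both theorems, $\log p\le N^\alpha$, and $N$ exceeds a constant that depends only on $d,\rho,L,\kappa,\alpha$.

**Theorem 1 (Adaptive rate).** *Under Assumptions 1 and 2, with probability at least $1-2/N$, the estimator of Section 2 satisfies*
$$\sup_{x\in\mathcal V_\kappa}\mathcal E(x)\le5(\log N)^6\Big(\frac{\log(Np)}N\Big)^r.$$

The estimator uses none of $S,d,\rho,L,\kappa$. When $p$ is very large, a second pass improves the bound, and the improved rate is optimal.

**Theorem 2 (Minimax rate).**

*(i) There is a two-pass version of the forest, tuned with $d$ and $\rho$ and grown in $O(Np\log^7N)$ operations, such that under Assumptions 1 and 2, with probability at least $1-10/N$,*
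$$\sup_{x\in\mathcal V_\kappa}\mathcal E(x)\le(\log N)^7R_{N,p}.$$

*(ii) Let $p\ge d$, and let $L$ exceed a constant depending on $d$ and $\rho$. There is $c=c(d,\rho)>0$ such that every estimator $\tilde\xi$ satisfies*
$$\sup_{\mathcal P}\ \mathbb P\Big(\sup_{x\in\mathcal V_\kappa}|\tilde\xi(x)-\xi(x)|\ge\frac{c\,R_{N,p}}{\log N}\Big)\ge\frac13.$$
*The same bound holds for $|\log\{\tilde{\mathcal Q}_x/\mathcal Q_x(\tau)\}|/|\log(1-\tau)|$, for any single level $\tau\ge1-1/N$ and any positive estimator $\tilde{\mathcal Q}_x$.*

The two terms of $R_{N,p}$ are equal when $\log p=N^r$. The proof shows that the first term remains even if $S$ is known. Up to logarithms, the ambient dimension is therefore free until $p$ reaches $\exp(N^r)$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that the profile condition of Proposition 1(i) holds at every point with a fixed $\gamma>0$. If $p$ and $1/(1-\tau_N)$ grow at most polynomially in $N$, and $\tau_N\ge1-1/N$, then the estimator of Section 2 satisfies*
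$$\sup_{x\in[0,1]^p}\Big|\frac{\widehat{\mathcal Q}_x(\tau_N)}{\mathcal Q_x(\tau_N)}-1\Big|=O_{\mathbb P}\big(N^{-r}\log^8N\big).$$

*Proof.* By Proposition 1, $\mathcal V_\kappa=\mathcal X$ for a fixed $\kappa$. Apply Theorem 1, noting that $\log(Np)$ and $|\log(1-\tau_N)|$ are $O(\log N)$. ∎

Our last result explains why the splitting rule must look at the tail, and why a condition such as (4) is needed. Call a forest *coordinatewise with labels $\phi(Y)$* if its trees are grown as follows. In each node, a rule common to all coordinates computes a score and a cut for coordinate $j$ from the pairs $(X_i^{(j)},\phi(Y_i))$ in the node. The node is split on the best coordinate in a uniformly drawn subset, with ties broken at random. Stopping depends only on the depth and on the labels in the node. Subsampling and honesty are allowed. Let $\hat F_x$ be the average, over the trees, of the empirical distribution function of the responses in the leaf containing $x$.

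**Proposition 2.** *Consider coordinatewise forests of depth at most $D=o(p)$, with $X$ uniform and $x=(\frac14,\dots,\frac14)$. In each case below, for $L$ large enough, there is a model in $\mathcal P$ under which $\hat F_x$ is not consistent for $F_x$.*

*(i) $\phi(y)=\min(y,y_0)$ for a fixed $y_0>1$. The model has $d=1$, and all its points are visible.*

*(ii) $\phi$ is arbitrary. The model has $d=2$.*

Case (i) idealizes the rules that label the responses by central quantiles, as generalized random forests do.

## 4 Proofs

**Notation.** The letters $C,c>0$ and the symbols $O(\cdot)$, $o(\cdot)$ involve only $d,\rho,L,\kappa,\alpha$, and $N$ is large in terms of these. Since $nm\le N$, we have $N^{-1/2}\le\eta\le(\log N)^{-2}$ and $1/h\le N$.

For a pair $(m,\varepsilon)$, let $\mathcal A$ be the family of intersections of at most $2\log N+1$ slices or elements of $\mathcal H$. It contains every box that the algorithm examines. Call the pair *admissible* if
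$$m\ge\eta^{-1/\rho}(\log N)^{2d}.$$
Assumption 2 has the following consequence:
$$\text{if }U\subset S,\ P(A)>0\text{ and }A\text{ does not constrain }U,\text{ then }X^U\text{ has a density in }[L^{-2},L^2]\text{ under }P_A.\tag{5}$$
The target of $\hat\vartheta(x)$ is $\vartheta(x)=\big(\log b_N(x)/\log N,\ \log a_N(x)/\log N,\ \xi(x)\big)$.

Fix a constant $z_*\ge\kappa$ with $L\Lambda_\theta(z_*)^\rho\le\frac12$ on $\Theta$. By Assumption 1, for every $x$,
$$\bar F_x(z_*)\ge c,\qquad \Lambda_x(z)\le2\bar F_x(z)\quad(z\ge z_*).\tag{6}$$

The first lemma, proved in Appendix A, contains all the sampling error.

**Lemma 1.** *There is an event $\Omega$, depending only on the data and of probability at least $1-1/N$, on which the following hold for all pairs $(m,\varepsilon)$ and all $A\in\mathcal A$.*

*(i) If $NP(A)\ge2nm$, then $A$ is full.*

*(ii) If $A$ is full, then $P(A)>0$ and $|s_A(z_l(A))-2^{-l}|\le5\eta$ for $l=0,1,2$.*

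*(iii) If $A$ is full and $G_A(z)\ge2\eta$, then $|\hat\Delta_A(H,z)-\Delta_A(H,z)|\le13\eta/G_A(z)^2$ for all $H\in\mathcal H$.*

In Lemmas 2 to 5 we work on $\Omega$, with an admissible pair. Consider a full node $A$, a point $x\in A$ and a level $z$ of $A$. Let $U$ be the set of active coordinates not yet sliced in $A$, and put
$$g(u)=m\Lambda_{x[u]}(z).$$
Integrals of $g$ are over $[0,1]^U$. If $U=\emptyset$, then $g$ is a constant, equal to its integral.

**Lemma 2.** *We have $z>z_*$, $\int g\le C$, $\sup g\le C(\log N)^{2d}$, and*
$$|m\bar F_{x'}(z)-g(x'^U)|\le C\eta\,\{1+g(x'^U)\},\qquad x'\in A.\tag{7}$$

*Proof.* By (6), admissibility and Lemma 1(ii), $s_A(z_*)\ge cm>2\ge s_A(z)$. Hence $z>z_*$.

Write $\ell=-\log\Lambda_\theta(z)=\int_0^{(z-\mu)/\sigma}(1+\xi v)^{-1}dv$. The inequality $v/(1+\xi v)\le\int_0^v(1+\xi w)^{-1}dw$ gives
$$|\partial_\mu\ell|\le L,\qquad|\partial_\sigma\ell|\le L\ell,\qquad|\partial_\xi\ell|\le\ell^2/2.$$
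Since $\Theta$ is convex, it follows that
$$x'\mapsto\log\max\{\Lambda_{x'}(z),N^{-2}\}\quad\text{is }C\log^2N\text{-Lipschitz in }x'^S.\tag{8}$$
For $x'\in A$, the active coordinates of $x'$ and $x[x'^U]$ differ by at most $h$. Since $h\log^2N\le\eta$ and $m/N^2\le\eta$, we obtain
$$|m\Lambda_{x'}(z)-g(x'^U)|\le C\eta\,\{1+g(x'^U)\}.\tag{9}$$

By (6), $\mathbb E_A[m\Lambda_X(z)]\le2s_A(z)\le4$. So (9) and (5) give $\int g\le C$. By (8), the function $\max(g,m/N^2)$ exceeds half of its supremum on a cube of side $c/\log^2N$. Therefore $\sup g\le C(\log N)^{2d}$.

Admissibility and (9) now give $\Lambda_{x'}(z)^\rho\le C\eta$ on $A$. Assumption 1 then turns (9) into (7). ∎

Let $g_0\in\{0,g(x^U)\}$ minimize $\int|g-g_0|$, and denote the minimum by $e$. Call a box $A'\subset A$ *free* if $P(A')>0$ and it does not constrain the coordinates in $U$. The next lemma shows that the single number $e$ governs all free boxes.

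**Lemma 3.** *Let $x\in\mathcal V_\kappa$. Every free box $A'$ satisfies*
$$|s_{A'}(z)-g_0|\le L^2e+C\eta,\tag{10}$$
$$\frac e{\kappa L^2}-C\eta\ \le\ \max_{H\in\mathcal H}\Delta_{A'}(H,z)\ \le\ L^2e+C\eta.\tag{11}$$
*If $A'\in\mathcal A$ is also full, then $\max_H|\hat\Delta_{A'}(H,z)-\Delta_{A'}(H,z)|\le C\eta$.*

*Proof.* By (5) and Lemma 2,
$$\mathbb E_{A'}|m\bar F_X(z)-g(X^U)|\le C\eta,\qquad\mathbb E_{A'}|g(X^U)-g_0|\le L^2e.$$
These bounds give (10) and the upper bound in (11). The first one also shows that replacing $m\bar F_X(z)$ by $g(X^U)$ changes each covariance by at most $C\eta$.

If $U=\emptyset$, then $e=0$ and the lower bound is trivial. Otherwise, (4) and (5) provide a half-space whose indicator has covariance at least $e/(\kappa L^2)$ with $g(X^U)$, after taking the complement if necessary. Rounding its threshold to a multiple of $1/N$ changes the covariance by at most $L^2\sup g/N\le C\eta$. This proves (11).

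Finally, $s_{A'}(z)\le C$ and $m$ is large, so $G_{A'}(z)=(1-s_{A'}(z)/m)^m\ge c$. The last claim follows from Lemma 1(iii). ∎

**Lemma 4 (Accepted leaves are accurate).** *If $x\in\mathcal V_\kappa$ lies in an accepted leaf, then $\hat\vartheta_{m,\varepsilon}(x)$ exists and $\|\hat\vartheta_{m,\varepsilon}(x)-\vartheta(x)\|\le C\varepsilon$.*

*Proof.* Let $A$ be any accepted leaf containing $x$, and take $z=z_l(A)$. Lemma 3 with $A'=A$ gives $e\le C\varepsilon$. By (10) and Lemma 1(ii), $|g_0-2^{-l}|\le C\varepsilon<\frac14$. Thus $g_0\ne0$, so $g_0=m\Lambda_x(z)$.

The pooled quantile $\hat z_l$ lies between the smallest and the largest $z_l(A)$ over these leaves, and $\Lambda_x$ is monotone. Hence $|m\Lambda_x(\hat z_l)-2^{-l}|\le C\varepsilon$. We now omit $x$ from the notation. Since $\Lambda(b_t)=1/t$ and $b_{mv}=b_m+a_m\psi_\xi(v)$,
$$\hat z_l=b_m+a_m\{\psi_\xi(2^l)+O(\varepsilon)\}.$$

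We have $\psi_\xi(4)-\psi_\xi(2)=2^\xi\psi_\xi(2)$ and $\psi_\xi(2)\ge\log2$. Also, for large $t$, $b_t\ge1$ and $a_t\le Cb_t$, because $\psi_\xi(t)\ge\max(\log t,ct^\xi)$. Therefore
$$\hat\xi=\xi+O(\varepsilon),\qquad\hat\sigma=a_m\{1+O(\varepsilon)\},\qquad\hat\mu=b_m\{1+O(\varepsilon)\}.$$
The definition of $\psi$ gives
$$|\log\psi_{\xi'}(v)-\log\psi_\xi(v)|\le|\xi'-\xi|\log v,\qquad v>1.\tag{12}$$
It follows that $|\log(\hat a/a_N)|$ and $|\log(\hat b/b_N)|$ are at most $C\varepsilon\log N$. ∎

Lemma 4 applies to every accepted leaf, including those produced by irrelevant splits. It remains to show that accepted leaves exist. The next lemma is the central step. Its potential argument is in the spirit of Bresler (2015), who bounds the number of spurious steps of a greedy search in graphical models. Moving towards a box with a larger mean also recalls Friedman and Fisher (1999).

**Lemma 5 (The greedy path meets an active coordinate).** *Let $K=\lceil6\kappa L^4\rceil$. Suppose that the node $A$ contains a point of $\mathcal V_\kappa$, fails the test in step 2, and satisfies $NP(A)\ge2K^Knm$. Then there is $i\le K+1$, determined by the data and $A$, such that $A_0,\dots,A_{i-1}$ are full and the coordinate of $H_i$ belongs to $U$.*

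*Proof.* Take a visible $x\in A$, and the level $z$ chosen in step 2. By Lemma 3, $\varepsilon<L^2e+C\eta$. Hence $e\ge\varepsilon/(2L^2)$ and $\eta=o(e)$. By (10), any two free boxes satisfy
$$|s_{A'}(z)-s_{A''}(z)|\le3L^2e.\tag{13}$$

Suppose that $A_{i-1}$ is full and free, and that the coordinate of $H_i$ is not in $U$. By (2) and Lemma 3,
$$P_{A_{i-1}}(H_i)\,\{s_{A_i}(z)-s_{A_{i-1}}(z)\}\ \ge\ \frac e{\kappa L^2}-C\eta\ \ge\ \frac{3L^2e}K.$$
In particular, $A_i$ is free. The first factor on the left is at most $1$, and the second is at most $3L^2e$ by (13). Consequently
$$s_{A_i}(z)-s_{A_{i-1}}(z)\ge\frac{3L^2e}K,\qquad P(A_i)\ge\frac{P(A_{i-1})}K.$$

If the first $i$ steps all avoid $U$, summing the first inequality and using (13) gives $i\le K$. The second inequality then gives $NP(A_i)\ge2nm$. So $A_i$ is full by Lemma 1(i), and the path can be continued. It must therefore meet $U$ by step $K+1$. ∎

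**Proposition 3.** *Let $q\in\{d-1,d\}$, and let $(m,\varepsilon)$ be admissible with $nm\log N\le Nh^q$. Given data in $\Omega$, the following holds with probability at least $1-N^{-2}$. For every $x\in\mathcal V_\kappa$, there is a tree in which the branch containing $x$ splits only on distinct active coordinates until it either ends in an accepted leaf or has made $q+1$ splits.*

*Proof.* Fix $x\in\mathcal V_\kappa$. A node obtained by slicing at most $q$ active coordinates has $P(A)\ge h^q/L$. Hence $NP(A)\ge2K^Knm$, and the node is full. If it contains $x$ and is not accepted, then with probability at least $(K+2)^{-2}$ the variable $I$ equals the index given by Lemma 5. The node is then split on a new active coordinate.

At most $d$ such splits are needed, so each tree succeeds with probability at least $(K+2)^{-2d}$. Success depends on $x$ only through the slices containing its active coordinates, and there are at most $N^d$ choices of these. The probability of a failure is therefore at most
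$$N^d\exp\{-B(K+2)^{-2d}\}\le N^{-2}.\qquad∎$$

**Proof of Theorem 1.** Put $u=(\log N)^4\{\log(Np)/N\}^r$. Choose $\varepsilon_*$ in the grid so that $\eta_*=\varepsilon_*/\log N$ lies in $[u,2u)$. Let $m_*$ be the smallest power of two for which $(m_*,\varepsilon_*)$ is admissible.

For $\varepsilon\ge\varepsilon_*$, every pair $(m,\varepsilon)$ with $m\ge m_*$ is admissible, and
$$nm_*h^{-d}\le C\eta_*^{-1/r}(\log N)^{4d+2}\log(Np)\le CN(\log N)^{-6}.$$
So Proposition 3 applies to $(m_*,\varepsilon)$ with $q=d$. Its second alternative is impossible, because $|S|\le d$. There are $O(\log N)$ tolerances $\varepsilon\ge\varepsilon_*$. Hence, with probability at least $1-2/N$, the event $\Omega$ holds and every visible point lies in an accepted leaf of each of these forests.

On this event, the block size selected for each $\varepsilon\ge\varepsilon_*$ is at least $m_*$. Lemma 4 gives $\|\hat\vartheta_\varepsilon(x)-\vartheta(x)\|\le C\varepsilon$ for all $x\in\mathcal V_\kappa$. Thus $\varepsilon_*$ satisfies (3), and $\hat\varepsilon(x)\le\varepsilon_*$. Applying (3) to $\hat\varepsilon(x)$ and $\varepsilon_*$ yields
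$$\sup_{x\in\mathcal V_\kappa}\|\hat\vartheta(x)-\vartheta(x)\|\le\varepsilon_*(\log N+C).\tag{14}$$

It remains to pass to quantiles. Let $t=1/(1-\tau)\ge N$. By (12) and the identity $b_t=b_N+a_N\psi_\xi(t/N)$,
$$\big|\log\{\widehat{\mathcal Q}_x(\tau)/b_t(x)\}\big|\le\|\hat\vartheta(x)-\vartheta(x)\|\log t.$$
By continuity, $\bar F_x(\mathcal Q_x(\tau))=1/t$. So (6) and Assumption 1 give $t\Lambda_x(\mathcal Q_x(\tau))=1+O(t^{-\rho})$. Since $a_t\le Cb_t$, this implies $\mathcal Q_x(\tau)=b_t(x)\{1+O(t^{-\rho})\}$. Therefore
$$\mathcal E(x)\le2\|\hat\vartheta(x)-\vartheta(x)\|+CN^{-\rho}.\tag{15}$$
The theorem follows from (14) and (15), since $\varepsilon_*<2u\log N$ and $r<\rho$. ∎

**Proof of Theorem 2(i).** Take two disjoint halves of the sample, each of size $\lfloor N/2\rfloor$. Until the last paragraph of this proof, $N$ denotes the size of one half.

Define $(m_*,\varepsilon_*)$ as above, with $r'$ in place of $r$, and grow this one forest on the first half. At points that lie in one of its accepted leaves, use its fit. Let $J$ be the set of coordinates on which it makes a split. At all other points, use the estimator of Section 2, computed from the pairs $(X_i^J,Y_i)$ of the second half.

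By Lemma 4, the first fit has error at most $C\varepsilon_*\le C(\log N)^5R_{N,p}$ at every visible point where it is used. Moreover,
$$nm_*h^{-(d-1)}\le C\eta_*^{-1/r'}(\log N)^{4d}\log(Np)\le CN(\log N)^{-4},$$
so Proposition 3 applies with $q=d-1$. Thus, with probability at least $1-2/N$, the event $\Omega$ holds and either every visible point lies in an accepted leaf, or $S\subset J$.

In the second case, condition on the first half. The law of $(X^J,Y)$ satisfies Assumptions 1 and 2 with the same $\theta$, because both are preserved by averaging over inactive coordinates. If $x$ is $\kappa$-visible, so is $x^J$. Each tree has at most $N$ full nodes at each depth, so $|J|\le N^2$. By (14), with conditional probability at least $1-2/N$, the second fit has error at most $C(\log N)^{6+r}N^{-r}$ on $\mathcal V_\kappa$.

Apply (15) and return to the full sample size. This gives the claim, since $r<1$. ∎

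**Proof of Theorem 2(ii).** We localize a tail perturbation of the kind used by Hall and Welsh (1984). Let
$$\delta=\frac{\max\{N^{-r},(\log p/N)^{r'}\}}{\log N},\qquad M=\delta^{-1/\rho}.$$
Then $\delta\log N\to0$, and $\log M\le(1-c)\log N$ because $r<\rho$. For $T\subset\{1,\dots,d\}$, put
$$v(x)=1+\sum_{j\in T}x^{(j)},\qquad\varphi(x)=\Big(1-\frac{\max_{j\in T}|x^{(j)}-1/2|}{\delta\log N}\Big)_+,$$
with $\varphi=1$ if $T=\emptyset$. Let $X$ be uniform. For a function $\beta:\mathcal X\to[0,\delta]$, define a law $P_\beta$ by
$$\bar F_x(z)=\begin{cases}w^{-1},&1\le w\le M,\\ w^{-1}(w/M)^{-\beta(x)},&w>M,\end{cases}\qquad w=\frac z{v(x)}.$$
We use one of two families, according to which term attains the maximum in $\delta$.

- If it is the first, take $S=T=\{1,\dots,d\}$ and $\beta\in\{0,\delta\varphi\}$.
- If it is the second, take $T=\{1,\dots,d-1\}$. For each $j=d,\dots,p$, take $\beta(x)=\delta\varphi(x)x^{(j)}$ and $S=T\cup\{j\}$. In this case $\log p\ge N^r$.

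*The laws belong to $\mathcal P$.* Take $\Lambda_x(z)=w^{-1}(w/M)^{-\beta(x)}$. This corresponds to
$$\xi=\frac1{1+\beta},\qquad\mu=vM^{\beta/(1+\beta)},\qquad\sigma=\mu\xi.$$
Since $M^\delta\le2$ and $\beta$ is $(2/\log N)$-Lipschitz, these parameters lie in $\Theta$ and are $L$-Lipschitz for $L$ large in terms of $d$. The remainder in Assumption 1 vanishes for $w>M$. For $1\le w\le M$,
$$0\le1-\frac{\bar F_x(z)}{\Lambda_x(z)}\le\delta\log\frac Mw\le\frac\delta\rho\Big(\frac Mw\Big)^\rho\le\frac{\Lambda_x(z)^\rho}\rho.$$

*Every point of $[\frac14,\frac34]^p$ is visible.* For $z\ge L$, the function $z\Lambda_x(z)$ is at most $2(d+1)$, and it equals $v(x)$ where $\varphi(x)=0$. Suppose that $U$ contains some $j\in T$. Then $\varphi$ vanishes on the section outside a set of measure $o(1)$. So the covariance of $zg(X^U)$ with $\mathbb 1_{\{X^{(j)}\le1/2\}}$ is $-\frac18+o(1)$, and (4) holds for $\kappa\ge20(d+1)$. Otherwise $U$ is a single coordinate, in which $g$ is monotone. Then (16) and (17) in Appendix B give (4) for $\kappa\ge16$.

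*Separation.* For any two laws in a family, there is a point of $[\frac14,\frac34]^p$ where their functions $\beta$ differ by at least $\delta/2$. Their indices differ there by at least $\delta/3$. For $t\ge N$,
$$\log\mathcal Q_x(1-1/t)=\log\{v(x)M\}+\xi(x)\log(t/M),$$
so their log-quantiles differ there by at least $c\delta\log t$.

*Information.* Given $X$ and $Y>v(X)M$, the variable $\log\{Y/(v(X)M)\}$ is exponential with rate $1+\beta(X)$. The Kullback–Leibler divergence of this law from the unit exponential law is at most $\beta(X)^2/2$. Hence
$$\mathrm{KL}\big(P_\beta^{\otimes N}\,\big\|\,P_0^{\otimes N}\big)\le N(2\delta\log N)^{|T|}\delta^{2+1/\rho}.$$
This is $o(1)$ in the first family and $o(\log p)$ in the second.

By Pinsker's inequality in the first case, and Fano's inequality in the second (Tsybakov, 2009, Chapter 2), every rule for identifying the member of the family has maximal error probability at least $\frac12-o(1)$. An estimator whose error is less than half the separation would identify it. Since $\delta\ge R_{N,p}/(2\log N)$, the result follows. ∎

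## 5 Conclusion

In a sparse Lipschitz tail model with nonnegative index, a greedy forest estimates extreme conditional quantiles at all visible points at the minimax rate, up to logarithms. Two changes to the usual construction make this possible. Blocks are formed after localization, with splits read from the concomitants. The splitting coordinate is drawn from a short greedy path, so that dependence among the covariates, within Assumption 2, affects only the constants.

The results are asymptotic. We have not optimized the constants or the logarithmic factors, and we make no claim about performance at moderate sample sizes. Several questions remain: negative indices with an endpoint that moves with $x$, higher smoothness, serial dependence, and adaptation to $d$ and $\rho$ at the rate $R_{N,p}$ when $\log p$ is a power of $N$.

## Appendix

### A Proof of Lemma 1

Extend the sample to an infinite i.i.d. sequence. Almost surely, the boxes of $\mathcal A$ with probability zero contain no observation. For a fixed box with $P(A)>0$, the successive observations in $A$ are i.i.d. with law $P_A$. The $n$ blocks formed from them are therefore i.i.d., and they coincide with the blocks of the algorithm when $A$ is full.

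Let $\Gamma_H(y)=\mathbb P(X^*\in H,Z\le y)$, and let $\hat\Gamma_H$ be its empirical version. Note that $\mathcal X\in\mathcal H$ and $\Gamma_{\mathcal X}=G_A$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $n$ i.i.d. variables is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2n\eta^2}$. Apply it to the variable equal to $Z$ on $\{X^*\in H\}$ and to $+\infty$ otherwise, and to the indicators that define $\hat P_A(H)$. This gives
$$\sup_y|\hat\Gamma_H(y)-\Gamma_H(y)|\le\eta,\qquad|\hat P_A(H)-P_A(H)|\le\eta.$$
By Chernoff's bound, (i) fails for a given box with probability at most $e^{-nm/4}$. There are at most $\exp\{C\log N\log(Np)\}$ choices of $(m,\varepsilon,A,H)$, while $n\eta^2\ge\log^2N\log(Np)$. A union bound gives the event $\Omega$.

For (ii), continuity of $G_A$ yields $|G_A(z_l(A))-\pi_l|\le\eta$. We have $\pi_l\ge\frac14$, and $v\mapsto m(1-v^{1/m})$ is $5$-Lipschitz on $[\frac15,1]$. This proves (ii).

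For (iii), let $\omega(v)=v^{1/m-1}$ and
$$I_H=\int_{(z,\infty)}\omega(G_A)\,d\Gamma_H,\qquad\hat I_H=\int_{(z,\infty)}\omega(\hat G_A)\,d\hat\Gamma_H.$$
By (1), $I_H=mP_A(X\in H,Y>z)$. Hence $\Delta_A=I_H-P_A(H)I_{\mathcal X}$ and $\hat\Delta_A=\hat I_H-\hat P_A(H)\hat I_{\mathcal X}$.

On $(z,\infty)$ we have $|\omega(\hat G_A)-\omega(G_A)|\le4\eta/G_A(z)^2$. The function $\omega(G_A)\mathbb 1_{(z,\infty)}$ is bounded by $1/G_A(z)$, and its superlevel sets are intervals. Its integrals against $\hat\Gamma_H$ and $\Gamma_H$ thus differ by at most $2\eta/G_A(z)$. So $|\hat I_H-I_H|\le6\eta/G_A(z)^2$. Together with $I_{\mathcal X}\le1/G_A(z)$, this proves (iii). ∎

### B Proof of Proposition 1

Fix $U$, $z$ and $A$ as in the definition of visibility. Write $g$ for $g(X^U)$, and $\Delta$ for the double maximum in (4). Expectations are under $P_A$, and a prime denotes an independent copy. Constants may depend on the quantities listed in each case.

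*Case (i).* Let $\xi^*=\max_u\xi(x[u])$, so that $\gamma\le\xi^*\le L$. By the Lipschitz property, there are $j\in U$ and an interval $E$ of length $\gamma/(2L)$ such that $\xi(x[u])\le\xi^*-\gamma/2$ whenever $u^{(j)}\in E$. There is also a cube of side $\gamma/(4L)$ on which $\xi(x[u])\ge\xi^*-\gamma/4$.

The function $\Lambda_\theta(z)$ increases with $\xi$. It is of exact order $z^{-1/\xi}$, uniformly for $\xi\in[\gamma/2,L]$ and $z\ge2L$. By (5),
$$\mathbb E[g\mathbb 1_{\{X^{(j)}\in E\}}]\le Cz^{-\gamma/(4L^2)}\,\mathbb Eg,\qquad P_A(X^{(j)}\in E)\ge\frac\gamma{2L^3}.$$
For $z$ above a constant, it follows that $|\operatorname{Cov}(g,\mathbb 1_{\{X^{(j)}\in E\}})|\ge\gamma\,\mathbb Eg/(4L^3)$. This indicator is a difference of two half-space indicators. Hence $\Delta\ge\gamma\,\mathbb Eg/(8L^3)$, which gives (4) with $g_0=0$.

*A bound used in (ii) and (iii).* Put $g_0=g(x^U)$. Suppose that $\{g\ge g_0\}$ and $\{g\le g_0\}$ both have probability at least $q_0$. Since
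$$|g-g'|\ge(g-g_0)_+\mathbb 1_{\{g'\le g_0\}}+(g_0-g)_+\mathbb 1_{\{g'\ge g_0\}},$$
we get
$$\mathbb E|g-g_0|\le q_0^{-1}\,\mathbb E|g-g'|.\tag{16}$$
In both cases, monotonicity and (5) allow $q_0=q^d/L^2$. It therefore suffices to prove $\mathbb E|g-g'|\le C\Delta$.

*Case (ii).* Let $t_j$ be the median of $X^{(j)}$, and let $g_j$ be $g$ with $X^{(j)}$ replaced by $t_j$. Monotonicity and independence give $\mathbb E|g-g_j|=2|\operatorname{Cov}(g,\mathbb 1_{\{X^{(j)}\le t_j\}})|$. Resampling the coordinates one at a time, we obtain
$$\mathbb E|g-g'|\le2\sum_{j\in U}\mathbb E|g-g_j|\le4|U|\Delta.\tag{17}$$

*Case (iii).* Let $W=\sum_{j\in U}\lambda_jf_j(X^{(j)})$ and $\lambda=\max_{j\in U}|\lambda_j|$. If $\lambda=0$, then $g$ is constant and there is nothing to prove. Otherwise $g$ is a monotone function of $W$. Hoeffding's covariance identity and the inequality $\min(s,t)-st\ge s(1-s)t(1-t)$ on $[0,1]^2$ give
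$$|\operatorname{Cov}(g,W)|\ge\tfrac14\,\mathbb E|g-g'|\;\mathbb E|W-W'|.$$
Writing $f_j(s)=f_j(0)+\int_0^1f_j'(t)\mathbb 1_{\{s>t\}}dt$ shows that $|\operatorname{Cov}(g,W)|\le C\lambda\Delta$. By (5) and Jensen's inequality,
$$\mathbb E|W-W'|\ge L^{-4}\max_{j\in U}|\lambda_j|\iint|f_j(s)-f_j(t)|\,ds\,dt\ge c\lambda.$$
Hence $\mathbb E|g-g'|\le C\Delta$.

*Genericity.* Fix $U$, some $j\in U$, and all coefficients except $(\lambda_{jl})_{l\le d}$. The profile in coordinate $j$ has the form
$$\Psi(x^{S\setminus U},t)+\sum_{l=1}^d\lambda_{jl}t^l,$$
where $\Psi$ is Lipschitz and does not involve $(\lambda_{jl})_l$. Suppose that it is constant in $t$ for some $x$. Evaluating at $t=0,1/d,\dots,1$ and inverting a Vandermonde matrix expresses $(\lambda_{jl})_l$ as a fixed Lipschitz function of $x^{S\setminus U}$.

Since $|S\setminus U|\le d-1$, the range of this function is a null set of $\mathbb R^d$. By Fubini's theorem, for almost every array, no profile is constant. The oscillations are continuous in $x$, so compactness gives a common $\gamma>0$. ∎

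### C Proof of Proposition 2

We adapt the coupling of Tan et al. (2024). In case (ii), set $y_0=2$. Let $\bar F_x(y)=1/y$ on $[1,y_0]$, and $\bar F_x(y)=y_0^{-1}(y/y_0)^{-1/\xi(x)}$ for $y>y_0$. Consider the two models
$$\xi(x)=1\pm\big(x^{(1)}-\tfrac12\big)\ \text{ in case (i)},\qquad\xi(x)=2\pm\cos2\pi\big(x^{(1)}+x^{(2)}\big)\ \text{ in case (ii)}.$$
They belong to $\mathcal P$ for large $L$. In case (i), all points are visible by Proposition 1(i). In each case, the two models have the same marginal law of $Y$, but different values of $F_x(y)$ at $x=(\frac14,\dots,\frac14)$ for $y>y_0$. Also, $\phi(Y)$ is independent of each single active coordinate.

Grow a tree on the original data and on $|S|+1$ modified data sets, with the same auxiliary randomness. In the first modified set, all active columns are replaced by independent uniform columns. In each of the others, one active column is restored. In every modified set, the labels are independent of the covariate matrix. By symmetry, any given coordinate then appears on the branch of $x$ with probability at most $D/p$.

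So, with probability at least $1-6D/p$, all the modified branches avoid $S$. On this event they coincide with the original branch, by induction on the depth. Indeed, at a common node they all select the best available inactive coordinate, and it beats each original active column that is available.

Let $\hat F_x^\circ$ be the forest estimate for the first modified set. We have shown that $\mathbb E|\hat F_x(y)-\hat F_x^\circ(y)|\le6D/p$. The law of $\hat F_x^\circ(y)$ is the same under both models. The two expectations of $\hat F_x(y)$ thus differ by at most $12D/p\to0$. Since $\hat F_x(y)$ is bounded, it cannot be consistent under both. ∎
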